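# Counterfactual Estimation with Categorical Background Variables: Optimal Thresholds without Clusterability

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual query asks how an individual would have responded to a treatment other than the one received. De Brouwer (2022) showed that when a hidden variable with $K$ values drives the response, such queries can be answered with expected Wasserstein error at most $\delta$, the spread within a class. That guarantee is asymptotic, and it requires the outcome mixture to be clusterable, hence identifiable. We remove this requirement. For an arbitrary family of mixtures, the same estimator has error at most $\delta+4K\Lambda\eta$. Here $\eta$ measures how far the family is from being identifiable, and $\Lambda$ measures how much the treatment pulls nearby classes apart. Clusterability gives $\eta=0$, while the spread bound alone gives $\eta\le4\delta$. Both terms are unavoidable, the second up to a universal constant. We also give an explicit estimator with a finite-sample guarantee that needs only first moments and has no explicit dependence on the outcome dimension.

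## 1 Introduction

A patient receives a dose $t$ and shows a response $y$. What would the response have been at dose $t'$? Each patient is seen under one dose only, so the data cannot settle this question without assumptions on the mechanism.

De Brouwer [1] proposed an assumption suited to images and time series: patients fall into finitely many hidden classes, and responses within a class deviate from their mean by at most $\delta$ on average. One can then infer the class from $y$, follow that class from $t$ to $t'$, and predict its mean response. Result 3.1 of [1] bounds the limiting error of this procedure by $\delta$, and gives exact recovery for additive Gaussian noise.

The proof needs *clusterability* [2], which ensures that the observed mixture has only one admissible decomposition into classes. Bounded spread does not imply this. Even when classes are far apart, an outlier of one class can be read as an ordinary member of another. Once the decomposition is slightly ambiguous, the theorem gives no bound.

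In this work, we determine the counterfactual error at every level of ambiguity.

**Contributions**

- We prove the bound $\delta+4K\Lambda\eta$ for arbitrary mixture families, and $5K\Lambda\eta$ for additive noise of any law. The guarantees of [1] are the case $\eta=0$.
- We prove a matching lower bound. With only a bound on the spread, the optimal threshold has order $K\Lambda\delta$.
- When the classes are identified, we compute the optimal threshold of each individual model, exactly for scalar outcomes and within a factor $O(\sqrt{\min(d,\log 4K)})$ in dimension $d$.
- We give a polynomial-time estimator that reaches order $K\Lambda\delta$ from finitely many samples, without fitting a mixture.

## 2 Background

### 2.1 Problem Setup

We use the causal model of [1]. The response to treatment $s$ is $Y_s=f(X,s,Z,U)\in\mathbb R^d$, and we observe $(X,T,Y_T)$. The background variable $Z$ is independent of $T$ given the covariates $X$. The continuous noise $U$ is independent of $(X,T,Z)$.

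Fix a covariate value $x$, a factual treatment $t$ and a target $t'\ne t$. We condition on $X=x$, omit $x$ from the notation, and write $Y=Y_t$. Let $\nu(y)$ be the law of $Y_{t'}$ given $Y=y$. As in [1], the error of a prediction $\hat\nu$ is
$$R(\hat\nu)=\mathbb E\,W_1\big(\nu(Y),\hat\nu(Y)\big).$$

We write $[z]$ for the point mass at $z$. Laws on $\mathbb R^d$ are compared using a pseudometric $\rho$, which may be either $W_1$ or the distance between their means. In both cases $\rho$ is at least the distance between the means and at most $W_1$. For finitely supported measures on the space of laws, $\mathcal W$ denotes the optimal transport cost with ground cost $\rho$, following [3].

### 2.2 Non-identifiability of Mixtures

A *decomposition* of a law $\gamma$ is a representation $\gamma=\sum_k\omega_k\gamma_k$ with positive weights and components of finite mean. Its posterior class probabilities are $p_k=d(\omega_k\gamma_k)/d\gamma$. Prior knowledge is expressed by a family $\mathfrak L$ of admissible decompositions, each with at most $K$ components.

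**Definition 1 (Ambiguity).** The ambiguity of $\mathfrak L$ is
$$\eta(\mathfrak L)=\sup\ \mathbb E_{Y\sim\gamma}\,\mathcal W\Big(\sum_kp_k(Y)[\gamma_k],\ \sum_j\hat p_j(Y)[\hat\gamma_j]\Big),$$
where the supremum runs over pairs of decompositions in $\mathfrak L$ of a common law $\gamma$.

We use one fact about clusterability: within a clusterable family, the mixture determines the mixing measure $\sum_k\omega_k[\gamma_k]$ [2]. Such a family has ambiguity zero.

### 2.3 Causal Model Assumptions

Let $S$ be a connected set of treatments containing $t$ and $t'$.

**Assumption 1 (Categorical background variable).** $Z$ takes values in $\{1,\dots,K\}$, with probabilities $\omega_k>0$. The law $\gamma_k(s)$ of $Y_s$ given $Z=k$ has a finite mean $\mu_k(s)$.

**Assumption 2 (Continuity).** Each map $s\mapsto\gamma_k(s)$ is $\rho$-continuous on $S$.

When $\rho$ is the distance between means, Assumption 2 asks only for continuous means. The paper [1] assumes that all moments are continuous, and its proof infers continuity of the laws. That inference is valid, and gives $W_1$-continuity, when the laws are determined by their moments. We read its hypothesis in this sense.

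The observed law at treatment $s$ is $\gamma(s)=\sum_k\omega_k\gamma_k(s)$. We put $p_k(y)=P(Z=k\mid Y=y)$ and define the *spread*
$$\delta(s)=\mathbb E\|Y_s-\mu_Z(s)\|.$$
In [1], every class has spread at most $\delta$, which implies $\delta(s)\le\delta$.

**Definition 2 (Amplification).** Classes $k,l$ are *$r$-adjacent* if $\rho(\gamma_k(s),\gamma_l(s))\le r$ for some $s\in S$. They are *$r$-linked* if a chain of $r$-adjacent classes joins them. The amplification $\Lambda$ is the least number in $[1,\infty)$ such that, for all $r\ge0$,
$$k,l\text{ are $r$-linked}\quad\Longrightarrow\quad\|\mu_k(t')-\mu_l(t')\|\le\Lambda r.$$
We set $\Lambda=\infty$ if no such number exists.

If the components stay $\Delta$ apart and their means at $t'$ have diameter $D$, then $\Lambda\le\max(1,D/\Delta)$. Separation is not necessary, however. Classes may come close, or even meet, provided they respond similarly to $t'$.

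## 3 Methods

### 3.1 Identifiability and Counterfactual Reconstruction

A *candidate model* consists of finitely many positive weights $\hat\omega_j$ summing to one, $\rho$-continuous curves $\hat\gamma_j(s)$ with means $\hat\mu_j(s)$, and class probabilities $\hat p_j(y)$. It has *accuracy* $\varepsilon$ if
$$\sup_{s\in S}\mathcal W\Big(\sum_k\omega_k[\gamma_k(s)],\ \sum_j\hat\omega_j[\hat\gamma_j(s)]\Big)\le\varepsilon,\tag{1}$$
$$\mathbb E\,\mathcal W\Big(\sum_kp_k(Y)[\gamma_k(t)],\ \sum_j\hat p_j(Y)[\hat\gamma_j(t)]\Big)\le\varepsilon.\tag{2}$$
Put $\hat K=\sum_j\mathbb E\hat p_j(Y)/\hat\omega_j$. This is the number of candidate classes whenever $\mathbb E\hat p_j(Y)=\hat\omega_j$. The candidate gives two predictions:
$$\hat\nu(y)=\sum_j\hat p_j(y)\,[\hat\mu_j(t')],\qquad \hat\nu^+(y)=\sum_j\hat p_j(y)\,[y+\hat\mu_j(t')-\hat\mu_j(t)].$$
The first is the estimator analyzed in [1]. The second is for *additive noise*, meaning that $Y_s-\mu_Z(s)$ does not depend on $s$. This includes the additive Gaussian model of [1, Section 2.3].

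**Result 3.1 (Counterfactual reconstruction without clusterability).** *Under Assumptions 1 and 2, every candidate of accuracy $\varepsilon$ satisfies*
$$R(\hat\nu)\le\delta(t')+4\hat K\Lambda\varepsilon.$$
*If the noise is additive, then*
$$R(\hat\nu^+)\le5\hat K\Lambda\varepsilon.$$
*When $\Lambda=\infty$, the product $\Lambda\varepsilon$ is read as $0$ if $\varepsilon=0$ and no two distinct classes are $0$-adjacent, and as $\infty$ otherwise.*

The candidate may be fitted to a sample and may have the wrong number of classes. At the population level we obtain the following statement.

**Corollary 3.1.1.** *Suppose the true decomposition of $\gamma(s)$ lies in $\mathfrak L$ for all $s\in S$. Choose any candidate that gives a decomposition of $\gamma(s)$ in $\mathfrak L$ for all $s\in S$, with $\hat p$ its posterior at $t$. Then*
$$\boxed{R(\hat\nu)\le\delta(t')+4K\Lambda\,\eta(\mathfrak L)}$$
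*and, for additive noise, $R(\hat\nu^+)\le5K\Lambda\,\eta(\mathfrak L)$. In particular:*

*(a) If $\mathfrak L$ is clusterable, with distinct components, and $\rho=W_1$, these bounds are $\delta(t')$ and $0$.*

*(b) If $\mathfrak L$ consists of all decompositions with at most $K$ components and spread at most $\delta$, then $\eta(\mathfrak L)\le4\delta$. Hence $R(\hat\nu)\le17K\Lambda\delta$.*

*(c) Let $\rho$ be the distance between means. Suppose each decomposition in $\mathfrak L$ has means at least $\Delta$ apart, and its residual $e=Y-\mu_Z$ satisfies $\mathbb E[\|e\|\mathbf 1\{\|e\|\ge\Delta/4\}]\le\tau$. Then $\eta(\mathfrak L)\le8\tau$.*

The proofs are in Appendix A. Part (a) recovers the theorem of [1]. Part (b) drops clusterability entirely. In part (c), a variance bound $\mathbb E\|e\|^2\le\sigma^2$ allows $\tau=4\sigma^2/\Delta$, so
$$R(\hat\nu)\le\delta(t')+128K\Lambda\sigma^2/\Delta.$$
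For separated classes, non-identifiability of the mixture therefore costs only a term of second order in the noise.

### 3.2 Optimality of the Threshold

The factor $K$ appears because the ambiguity can be used to exchange one pair of classes at one treatment, another pair at the next, and so on.

**Result 3.2 (The second term is necessary).** *Let $d\ge2$, $K\ge3$, $\Lambda_0\ge4$ and $\delta>0$. There are two models on $S=[0,1]$, with $t=0$ and $t'=1$, that have the same observational law and the following properties.*

- *Each has at most $K$ classes, satisfies Assumptions 1 and 2, and has $\Lambda\le\Lambda_0$, for both choices of $\rho$.*
- *Every class has a density, continuous moments of all orders, and spread at most $\delta$.*
- *Every prediction has error at least $K\Lambda_0\delta/32$ in one of the two models.*

We next consider the first term. Suppose the weights and the labelled curves $\gamma_k(s)$ are known. Let $R^*$ be the infimum over predictions of the supremum of $R$ over all mechanisms $f$ with these component laws. Define
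$$\delta_{\rm med}=\sum_k\omega_k\min_c\mathbb E\big[\|Y_{t'}-c\|\,\big|\,Z=k\big].$$

**Result 3.3 (The optimal threshold for known classes).** *If each $\gamma_k(t)$ is atomless, then*
$$\frac{\delta(t')}{10\sqrt{\min(d,\log4K)}}\ \le\ R^*\ \le\ \delta_{\rm med}\ \le\ \delta(t').$$
*Moreover, $R^*=\delta_{\rm med}$ if $d=1$, or if each $\gamma_k(t')$ is spherically symmetric about its mean.*

*For every $d\ge2$, there is a model in an identifiable family with $K\le(3\sqrt d)^d$, $\delta(t')\ge1$ and $R^*\le3/\sqrt{d-1}$.*

The proofs are in Appendices B and C. For scalar outcomes, it is thus optimal to replace the class means of [1] by class medians. In high dimension, predicting the means can lose a factor of order $\sqrt d$, but no more.

Together these results show that Corollary 3.1.1 is sharp. Given $0<\eta\le4\delta$, apply Result 3.2 with spread $\eta/4$. By part (b) of the corollary, both models lie in a family of ambiguity at most $\eta$. Also apply Result 3.3 to a single spherical Gaussian class of spread $\delta$. For $d\ge2$, $K\ge3$ and $\Lambda\ge4$, it follows that no guarantee in terms of $(\delta,K,\Lambda,\eta)$ can be smaller than
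$$\max\{\delta,\ K\Lambda\eta/128\}.$$

### 3.3 Counterfactual Prediction by Chain Matching

We now have $N$ independent observations $(X_i,T_i,Y_i)$. Assume that $(X,T)$ lies in $[0,1]^{d_0}$, equipped with the sup norm. Let $S$ be the segment from $t$ to $t'$, and let $\rho$ be the distance between means.

The estimator links the query to an individual treated near $t'$ through a chain of individuals with similar outcomes. Isolated outcomes are penalized, since they could form a bridge between two classes.

**Algorithm 1.** The inputs are a query $(x,t,y,t')$, a spread bound $\delta$, a bandwidth $h\in(0,1]$ and an integer $\ell\ge1$.

1. **Windows.** Put $M=\lceil1/h\rceil$ and $s_a=t+\frac aM(t'-t)$ for $0\le a\le M$. Let $I_a$ index the observations with $(X_i,T_i)$ within $h$ of $(x,s_a)$, and let $n_a=|I_a|$. If some $n_a<\ell$, return $y$.
2. **Scores.** For $i\in I_a$, let $r_a(i,m)$ be the least radius of a closed ball around $Y_i$ containing at least $m$ of the outcomes indexed by $I_a$. Put
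$$\psi_a(i)=\min_{\ell\le m\le n_a}\big\{r_a(i,m)+8\delta n_a/m\big\}.$$
3. **Matching.** Choose $i_a\in I_a$, for $0\le a\le M$, to minimize the cost
$$\max\Big\{\|y-Y_{i_0}\|,\ \max_a\psi_a(i_a),\ \max_{a\ge1}\|Y_{i_a}-Y_{i_{a-1}}\|\Big\}.$$
4. **Prediction.** Return $\hat y=Y_{i_M}$.

Step 3 is a bottleneck path problem, which dynamic programming solves in $O(MN^2)$ comparisons. Ties are broken by a fixed rule.

**Result 3.4 (Finite samples).** *Suppose that $(X,T)$ has density at least $\kappa$ on the cube, that every class has spread at most $\delta$ everywhere, and that each $\mu_k$ is $\beta$-Hölder on the cube with constant $H$, where $0<\beta\le1$. Put $w=\min_k\omega_k(x)$. Assume that $N\kappa wh^{d_0}\ge32\ell$, and that $\omega_k(x')\ge\omega_k(x)/2$ for all $k$ and all $x'$ within $h$ of $x$. Then, with probability at least $1-(M+1)(K+3)e^{-\ell}$ over the sample,*
$$R([\hat y])=\mathbb E\|Y_{t'}-\hat y(Y)\|\le\Lambda\big(534K\delta+16Hh^\beta\big).$$

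The proof is in Appendix D.

**Sample complexity.** If the weights are continuous at $x$, take $\ell=\lceil2\log N\rceil$ and $h=(32\ell/(N\kappa w))^{1/d_0}$. For large $N$, the second term has order $(\log N/N)^{\beta/d_0}$, with failure probability $O(K/N)$. Appendix D also shows that the exponent $\beta/d_0$ cannot be improved. It is faster than the usual regression exponent because the bound tolerates a constant multiple of $\delta$.

## 4 Related Work

The closest work is [1], from which we take the model, the loss, the estimator $\hat\nu$ and the idea of aligning labels by continuity. Aragam and Yang [4] prove uniform consistency for nonparametric mixed regression with Gaussian-convolution errors and a point of separation. Saha, Bates and Shah [5] identify treatment effects under a categorical confounder using proxies or multiple treatments. All three rely on an identifiable mixture.

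Another line of work identifies counterfactuals by restricting the mechanism to be monotone, bijective or an optimal transport map [6, 7, 8], or by specifying the dependence between potential outcomes [9]. Non-identifiability without such restrictions is established in [6, 10, 11], and [12] gives an exact minimax error for a pair of scalar models. Result 3.3 quantifies this obstruction for overlapping mixtures.

The proof of Result 3.3 uses the purification idea of Dvoretzky, Wald and Wolfowitz [13]. It also uses random Lipschitz maps to the line, whose $\sqrt{\log n}$ distortion on $n$ Euclidean points was studied by Matoušek and Rabinovich [14]. Algorithm 1 draws on robust single linkage [15] and the distance to a measure [16].

## 5 Conclusion

Counterfactuals can be approximately recovered even when the hidden classes cannot be identified, and the optimal worst-case threshold has order $\delta+K\Lambda\eta$. Like $\delta$, the quantity $\Lambda$ depends on the hidden classes, so a bound on it must be justified in each application. We have not optimized the numerical constants. Result 3.2 does not cover scalar outcomes, and we do not know whether the logarithm in the finite-sample rate is necessary.

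## References

[1] E. De Brouwer. Deep counterfactual estimation with categorical background variables. NeurIPS, 2022. arXiv:2210.05811.

[2] B. Aragam, C. Dan, E. Xing, P. Ravikumar. Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.*, 2020.

[3] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, 2013.

[4] B. Aragam, R. Yang. Uniform consistency in nonparametric mixture models. arXiv:2108.14003.

[5] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

[6] A. Nasr-Esfahany, E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.

[7] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. arXiv:2302.02228.

[8] F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.

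[9] J. Bodik. Retrospective counterfactual prediction by conditioning on the factual outcome: a cross-world approach. arXiv:2603.27320.

[10] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. NeurIPS, 2023.

[11] M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

[12] R. Balestriero, Y. LeCun, K. Varaku. Counterfactual world models: JEPAs that reason about "what if". arXiv:2611.24778.

[13] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

[14] J. Matoušek, Y. Rabinovich. On dominated $\ell_1$ metrics. *Israel J. Math.* 123, 2001.

[15] K. Chaudhuri, S. Dasgupta. Rates of convergence for the cluster tree. NeurIPS, 2010.

[16] F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.

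## A Proof of Result 3.1

We first show that a curve staying near the true components can pass only between linked classes. We then apply this to each candidate class, at a scale inversely proportional to its weight.

### A.1 Following One Curve

**Lemma A.1.** *Let $g$ be a $\rho$-continuous curve of laws with $\min_l\rho(g(s),\gamma_l(s))\le r$ for all $s\in S$. Fix a class $k$ and put $a=\rho(g(t),\gamma_k(t))$. Then some class $l$ is $(2r+a)$-linked to $k$ and satisfies $\rho(g(t'),\gamma_l(t'))\le r$.*

*Proof.* The sets $F_l=\{s:\rho(g(s),\gamma_l(s))\le r\}$ are closed in $S$ and cover it. Choose $l_0$ with $t\in F_{l_0}$. Let $C$ contain the indices reachable from $l_0$ through a chain of consecutively intersecting sets.

The unions $\bigcup_{l\in C}F_l$ and $\bigcup_{l\notin C}F_l$ are closed and disjoint, and they cover $S$. The first is nonempty, so by connectedness it equals $S$. Hence $t'\in F_l$ for some $l\in C$.

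If two of the sets intersect, their classes are $2r$-adjacent, so $l$ is $2r$-linked to $l_0$. Finally, $k$ and $l_0$ are $(r+a)$-adjacent at $t$. ∎

### A.2 Bounds

For each $y$, choose an optimal coupling $q_{kj}(y)$ in (2). This can be done measurably, for example by taking the solution of least Euclidean norm. Given $(Z,U)$, draw $J=j$ with probability $q_{Zj}(Y)/p_Z(Y)$. Then $P(J=j\mid Y)=\hat p_j(Y)$, and
$$A=\rho(\gamma_Z(t),\hat\gamma_J(t))\quad\text{satisfies}\quad\mathbb EA\le\varepsilon.$$

Any coupling in (1) moves mass $\hat\omega_j$ from $\hat\gamma_j(s)$ to true components. Therefore
$$\min_l\rho(\hat\gamma_j(s),\gamma_l(s))\le r_j:=\varepsilon/\hat\omega_j\qquad(s\in S).$$
Suppose $\Lambda<\infty$. Lemma A.1, applied to $g=\hat\gamma_J$ and $k=Z$, gives
$$\|\hat\mu_J(t')-\mu_Z(t')\|\le r_J+\Lambda(2r_J+A).$$
Since $\mathbb Er_J=\hat K\varepsilon$ and $\hat K,\Lambda\ge1$,
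$$\mathbb E\|\hat\mu_J(t')-\mu_Z(t')\|\le(1+2\Lambda)\hat K\varepsilon+\Lambda\varepsilon\le4\hat K\Lambda\varepsilon.\tag{3}$$
If $\varepsilon=0$ and no two distinct classes are $0$-adjacent, the class given by the lemma is almost surely $Z$. The left side of (3) is then zero, whatever the value of $\Lambda$.

Given $Y$, the pair $(Y_{t'},\hat\mu_J(t'))$ is a coupling of $\nu(Y)$ and $\hat\nu(Y)$. Thus
$$R(\hat\nu)\le\mathbb E\|Y_{t'}-\hat\mu_J(t')\|\le\delta(t')+4\hat K\Lambda\varepsilon.$$

### A.3 The Additive Noise Case

Here $Y_{t'}=Y+\mu_Z(t')-\mu_Z(t)$. Coupling it with $Y+\hat\mu_J(t')-\hat\mu_J(t)$ gives
$$R(\hat\nu^+)\le\mathbb E\|\hat\mu_J(t')-\mu_Z(t')\|+\mathbb EA\le5\hat K\Lambda\varepsilon.\qquad∎$$

### A.4 Proof of Corollary 3.1.1

A suitable candidate exists, since the true model is one. For any such candidate, $\mathbb E\hat p_j(Y)=\hat\omega_j$, so $\hat K\le K$. Condition (2) holds with $\varepsilon=\eta(\mathfrak L)$ by definition. At each $s$, averaging the optimal couplings of the posteriors over $\gamma(s)$ gives a coupling of the weights, so (1) holds as well. This proves the general bounds.

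**(a)** The ambiguity is zero, and components that are distinct at every $s$ are not $0$-adjacent for $W_1$.

For the remaining parts, take two decompositions of one law $\gamma$. Draw $Y\sim\gamma$, then draw labels $Z$ and $J$ independently from the two posteriors. It suffices to bound $\mathbb E\rho(\gamma_Z,\hat\gamma_J)$.

**(b)** We have
$$\rho(\gamma_Z,\hat\gamma_J)\le W_1(\gamma_Z,[\mu_Z])+\|\mu_Z-Y\|+\|Y-\hat\mu_J\|+W_1([\hat\mu_J],\hat\gamma_J).$$
Each term has expectation at most $\delta$.

**(c)** Put $e=Y-\mu_Z$ and $\hat e=Y-\hat\mu_J$, so that $\hat\mu_J-\mu_Z=e-\hat e$. Call $(k,j)$ *matched* if $\|\mu_k-\hat\mu_j\|<\Delta/2$. By separation, each index has at most one match.

Let $B$ be the event that $(Z,J)$ is not matched. On $B$, the larger of $\|e\|$ and $\|\hat e\|$ is at least $\Delta/4$. Hence
$$\mathbb E[(\|e\|+\|\hat e\|)\mathbf 1_B]\le4\tau,\tag{4}$$
so $B$ contributes at most $4\tau$ to $\mathbb E\|\hat\mu_J-\mu_Z\|$.

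For a matched pair $(k,j)$, the identities $\mathbb E[e\mathbf 1_{Z=k}]=\mathbb E[\hat e\mathbf 1_{J=j}]=0$ give
$$P(Z=k,J=j)\,(\hat\mu_j-\mu_k)=-\mathbb E[e\mathbf 1_B\mathbf 1_{Z=k}]+\mathbb E[\hat e\mathbf 1_B\mathbf 1_{J=j}].$$
Take norms and sum over matched pairs. By (4), these pairs also contribute at most $4\tau$. ∎

## B Proof of Result 3.2

### B.1 The Two Models

Neither model depends on $x$, and both use the same law of $(X,T)$. Put $M=\lfloor(K-1)/2\rfloor\ge K/4$ and $a=M\delta/2$. Let $\xi$ be uniform on the centered ball of radius $\delta/8$. The classes are as follows.

- For $1\le m\le M$, the classes $(m,\pm)$ each have weight $1/(4M)$ and response $Y_s=\pm c_m(s)+\xi$.
- Class $0$ has weight $1/2$ and response $Y_s=\chi v(s)+\xi$, where $\|v(s)\|=a$. The independent variable $\chi$ equals each of $\pm1$ with probability $1/(2M)$, and equals $0$ otherwise.

Class $0$ has mean zero and spread at most $a/M+\delta/8\le\delta$. The other classes have spread at most $\delta/8$. In the observed mixture, each of the centers $\pm v,\pm c_1,\dots,\pm c_M$ carries weight $1/(4M)$. So $\gamma(s)$ depends only on the multiset of these centers.

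All curves lie in the plane of the first two basis vectors $e_1,e_2$. At $s=0$, set $v=ae_1$ and $c_m=(m+1)ae_2$. Divide $[0,1]$ into $M$ stages. Stage $m$ has three phases, during which only the named point moves.

1. In both models, $c_m$ slides along the $e_2$-axis to $ae_2$, then along the circle of radius $a$ to $ae_1$.
2. Now $\{\pm v\}=\{\pm c_m\}$. In the first model, $v$ makes a half-turn about the origin. In the second, $c_m$ makes the half-turn instead, with the same orientation and speed.
3. In both models, $c_m$ slides outward along the $e_1$-axis to radius $\Lambda_0a/2\ge2a$.

The multisets of centers agree at every $s$, so the observational laws agree. The curves are continuous and the noise is bounded, which gives continuity in $W_1$ and of all moments.

### B.2 Amplification

The mean of class $0$ stays at the origin. Pairs awaiting their stage lie on the $e_2$-axis, spaced $a$ apart, at radius at least $2a$. The active pair is the innermost one when it leaves. Finished pairs lie on the $e_1$-axis at radius at least $2a$, and all rotations take place at radius $a$.

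Consequently, two class means are less than $a$ apart only if both are in or past phase 3, on the same half-axis. Such classes have the same final mean. For $r<a$, all $r$-linked classes therefore share their final mean. For $r\ge a$, the final means have diameter $\Lambda_0a\le\Lambda_0r$. Thus $\Lambda\le\Lambda_0$.

### B.3 Counterfactual Error

At $s=0$, the supports of the classes are disjoint, since $a>\delta/4$. With probability $1/2$, the outcome $Y$ reveals a class $(m,\pm)$ and the value of $\xi$, and these are the same in both models.

The endpoint $c_m(1)$ is $\Lambda_0ae_1/2$ in the first model and its negative in the second. On this event, the two counterfactual laws are point masses at distance $\Lambda_0a$. By the triangle inequality, the two errors of any prediction sum to at least $\Lambda_0a/2$. One of them is at least $\Lambda_0a/4\ge K\Lambda_0\delta/32$. ∎

## C Proof of Result 3.3

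Let $c_k$ attain the minima defining $\delta_{\rm med}$. The prediction $\sum_kp_k(y)[c_k]$ has error at most $\mathbb E\|Y_{t'}-c_Z\|=\delta_{\rm med}\le\delta(t')$. We turn to the lower bounds and then the example.

### C.1 A Lower Bound from Random Test Functions

**Lemma C.1.** *Let $(\phi,z_1,\dots,z_K)$ be jointly random, with $z_k\sim\gamma_k(t')$. Suppose that $\phi$ is $1$-Lipschitz, $\phi(0)=0$, and $\mathbb E\phi(y)=0$ for every $y$. Then $R^*\ge\sum_k\omega_k\mathbb E\phi(z_k)$.*

*Proof.* By Lyapunov's convexity theorem, any measurable set can be split into two parts of equal mass simultaneously for finitely many atomless finite measures. Repeated splitting defines the binary digits of a map $V:\mathbb R^d\to\mathbb R/\mathbb Z$ that is uniformly distributed under every $\gamma_k(t)$. Also choose a measurable map $\zeta$ sending the uniform law on $\mathbb R/\mathbb Z$ to the law of $(z_1,\dots,z_K)$.

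For $\theta\in\mathbb R/\mathbb Z$, redefine the mechanism at $t'$ by
$$Y_{t'}=\zeta_Z(V(Y_t)+\theta).$$
This preserves every component law. The counterfactual law becomes $\sum_kp_k(y)[\zeta_k(V(y)+\theta)]$.

Average over uniform $\theta$. For fixed $y$, the average loss of a prediction $\hat\nu(y)$ with finite first moment is
$$\mathbb EW_1\Big(\sum_kp_k(y)[z_k],\hat\nu(y)\Big)\ge\mathbb E\Big[\sum_kp_k(y)\phi(z_k)-\int\phi\,d\hat\nu(y)\Big]=\sum_kp_k(y)\,\mathbb E\phi(z_k).$$
If the first moment is infinite, so is the loss. Integrating over $y\sim\gamma(t)$ proves the lemma. ∎

### C.2 The Equality Cases

If $d=1$, let $v$ be uniform on $(0,1)$, let $z_k$ be the $v$-quantile of $\gamma_k(t')$, and put $\phi(y)=\operatorname{sign}(v-\frac12)\,y$. Then $\mathbb E\phi(z_k)$ is the mean absolute deviation of $z_k$ about its median.

In the spherical case, write $z_k=\mu_k(t')+r_ku$, with one uniform unit vector $u$ independent of the radii $r_k\ge0$. For $\phi(y)=\langle u,y\rangle$, we get $\mathbb E\phi(z_k)=\mathbb E\|z_k-\mu_k(t')\|$.

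In both cases Lemma C.1 gives $R^*\ge\delta_{\rm med}$. In the spherical case it also gives $R^*=\delta(t')$.

### C.3 The General Case

Draw $a_k,b_k\sim\gamma_k(t')$, all independently. Given these points, we construct a random $1$-Lipschitz function $\phi_0$, vanishing at zero, such that for every $k$,
$$\mathbb E\big[|\phi_0(a_k)-\phi_0(b_k)|\ \big|\ a,b\big]\ge c_0\|a_k-b_k\|,\qquad c_0=\frac1{5\sqrt{\min(d,\log4K)}}.\tag{5}$$

If $d\le\log4K$, take $\phi_0=\langle u,\cdot\rangle$ for a uniform unit vector $u$. Then (5) follows from $\mathbb E|u_1|\ge\sqrt{2/(\pi d)}$.

Otherwise, let $g$ be a standard Gaussian vector and $\lambda=2\sqrt{\log4K}$. The function $\langle g,\cdot\rangle/\lambda$ is $1$-Lipschitz on the $2K$ sampled points, except with probability at most $2K^2e^{-\lambda^2/2}=1/8$. When it is, extend it by
$$y\mapsto\min_z\{\langle g,z\rangle/\lambda+\|y-z\|\},$$
with $z$ ranging over those points, and subtract the value at zero. When it is not, put $\phi_0=0$. By Cauchy–Schwarz, (5) holds with constant $(\sqrt{2/\pi}-\sqrt{1/8})/\lambda\ge c_0$.

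Let $\chi$ be an independent fair sign and put $\phi=\chi\phi_0$, so that $\mathbb E\phi(y)=0$. Order each pair $(a_k,b_k)$ by the value of $\phi_0$, breaking ties by a fixed rule. Let $z_k$ be the higher point if $\chi=1$ and the lower point otherwise. Each point is selected with conditional probability $1/2$, so $z_k\sim\gamma_k(t')$. Moreover,
$$\mathbb E\phi(z_k)=\tfrac12\mathbb E|\phi_0(a_k)-\phi_0(b_k)|\ge\tfrac{c_0}2\,\mathbb E\|a_k-b_k\|\ge\tfrac{c_0}2\,\mathbb E\|a_k-\mu_k(t')\|,$$
by (5) and Jensen's inequality. Lemma C.1 gives $R^*\ge c_0\delta(t')/2$.

### C.4 Sharpness in the Dimension

By the volumetric covering bound, there are $K\le(1+2\sqrt d)^d\le(3\sqrt d)^d$ distinct pairs of unit vectors $\{\pm u_k\}$ whose union is a $d^{-1/2}$-net of the unit sphere. Let $Q$ be the uniform law on the sphere, and let $\omega_k>0$ be the $Q$-measure of the points nearest to the pair $\{\pm u_k\}$.

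For small $b,t>0$, put $S=[t,1]$, $t'=1$ and
$$\gamma_k(s)=\tfrac12\mathcal N(su_k,b^2I)+\tfrac12\mathcal N(-su_k,b^2I).$$
Mixtures of distinct symmetric pairs of this form are identifiable, because convolution with a fixed Gaussian is injective. All class means are zero, so $\delta(1)\ge1$ by Jensen's inequality.

We predict $Q$ for every $y$. Under any mechanism, moving $Y_1$ to the nearer of $\pm u_Z$ costs at most $b\sqrt d$ in expectation. The resulting conditional law is $\sum_kp_k(y)q_k$, where $q_k$ depends on $y$ and is supported on $\{\pm u_k\}$. Replacing $p_k(y)$ by $\omega_k$ costs at most $\sum_k|p_k(y)-\omega_k|$. The expectation of this sum is $\sum_k\omega_k\|\gamma_k(t)-\gamma(t)\|_{L^1}$, which tends to zero as $t\to0$ for fixed $b$. Choose $b$, then $t$, so that the two costs total at most $(d-1)^{-1/2}$.

For any $1$-Lipschitz $\phi$ with $\int\phi\,dQ=0$,
$$\sum_k\omega_k\int\phi\,dq_k\le\frac1{\sqrt d}+\int\max\{\phi(u),\phi(-u)\}\,dQ\le\frac1{\sqrt d}+\int|\phi|\,dQ\le\frac2{\sqrt{d-1}}.$$
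The middle step writes the maximum as the average plus half the absolute difference. The last uses the Poincaré inequality on the sphere, $\operatorname{Var}_Q\phi\le1/(d-1)$. Kantorovich duality now gives $R^*\le3/\sqrt{d-1}$. ∎

## D Proof of Result 3.4

Assume $\Lambda<\infty$, and put $b=Hh^\beta$ and $\xi_i=\|Y_i-\mu_{Z_i}(X_i,T_i)\|$. We show that a low score places an outcome near a class mean, and that every class supplies a chain of low cost.

### D.1 Outcomes with Low Scores

Given the covariates and treatments, the $\xi_i$ are independent with means at most $\delta$. Fix $a$ and $\ell\le m\le n_a$. By Markov's inequality and a union bound, the probability that at least $m$ indices in $I_a$ have $\xi_i>8\delta n_a/m$ is at most
$$\binom{n_a}{m}\Big(\frac m{8n_a}\Big)^m\le(e/8)^m\le e^{-m}.$$
Outside an event of probability $2(M+1)e^{-\ell}$, this happens for no $(a,m)$. Any $m$ indices in $I_a$ then include one with residual at most $8\delta n_a/m$. Applying this to the ball that attains $\psi_a(i)$ gives
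$$\min_k\|Y_i-\mu_k(s_a)\|\le\psi_a(i)+b\qquad(i\in I_a).\tag{6}$$

### D.2 Existence of a Low-Cost Chain

Let $P_a\ge\kappa h^{d_0}$ be the probability of window $a$, and put
$$G_{ak}=\{i\in I_a:Z_i=k,\ \xi_i\le2\delta\}.$$
Its size is binomial with mean at least $NP_a\omega_k/4\ge8\ell$. By Chernoff's bounds, outside an event of probability $(M+1)(K+1)e^{-\ell}$,
$$|G_{ak}|\ge NP_a\omega_k/8\ge\ell\quad\text{and}\quad n_a\le2NP_a\qquad\text{for all }a,k.$$

The outcomes indexed by $G_{ak}$ lie within $2\delta+b$ of $\mu_k(s_a)$. Taking $m=|G_{ak}|$ shows that their scores are at most $4\delta+2b+128\delta/\omega_k$. A chain with $i_a\in G_{ak}$ for all $a$ has steps of length at most $4\delta+3b$. The optimal cost $C(y)$ therefore satisfies
$$C(y)\le\|y-\mu_k(t)\|+132\delta/\omega_k+3b\qquad\text{for every }k.$$
For a new individual $(Z,Y)$, take $k=Z$. Since $\mathbb E[1/\omega_Z]=K$,
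$$\mathbb EC(Y)\le133K\delta+3b.\tag{7}$$

### D.3 Bounds

Consider the optimal chain, and write $C=C(Y)$ and $\xi=\|Y-\mu_Z(t)\|$. By (6), there are classes $k_a$ with $\|Y_{i_a}-\mu_{k_a}(s_a)\|\le C+b$. The triangle inequality gives
$$\|\mu_{k_a}(s_a)-\mu_{k_{a-1}}(s_a)\|\le3C+3b,\qquad\|\mu_Z(t)-\mu_{k_0}(t)\|\le\xi+2C+b.$$
So $Z$ and $k_M$ are $(\xi+3C+3b)$-linked, and
$$\|\hat y-\mu_Z(t')\|\le C+b+\Lambda(\xi+3C+3b)\le\Lambda(\xi+4C+4b).$$
Take expectations, apply (7), and add $\delta(t')\le\delta$. The total is at most $\Lambda(534K\delta+16b)$. ∎

### D.4 Optimality of the Exponent

Take $K=1$, $\delta=0$ and a uniform design. Define $h$ by $(2h)^{d_0}=1/(2N)$, with $N$ large enough that $h<\|t-t'\|_\infty$. Compare the mean function $0$ with
$$H\big(h-\|\cdot-(x,t')\|_\infty\big)_+^\beta\,e_1.$$
Both are $\beta$-Hölder with constant $H$, and both give factual outcome zero. With probability at least $1/2$, no observation falls where they differ. Their counterfactuals are $Hh^\beta$ apart. Hence, in one of the two models, any estimator has error at least $Hh^\beta/2$ with probability at least $1/4$. This error has order $N^{-\beta/d_0}$. ∎
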